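# Group Shapley Centrality in the Critical Window of the Independent Cascade Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The influence-based Group Shapley centrality of a set of users measures the spread that they add to an unknown set of earlier seeds. Becker, D'Angelo and Gilbert showed that maximizing it over sets of size $k$ is as hard to approximate as Densest-$k$-Subgraph, and they gave a greedy algorithm with ratio $\Omega(1/k)$. We ask how contagious a network must be for this hardness to appear.

Consider Independent Cascade networks in which the probabilities entering each node sum to at most $1+\delta$, where $0\le\delta\le1$, and each single probability is bounded away from $1$. We prove that, on sets of size at most $k$, the centrality is within a factor $O(1+\delta^3k)$ of a submodular function. The greedy algorithm therefore has a constant ratio whenever $\delta=O(k^{-1/3})$. The same holds in the weighted cascade model on every simple undirected graph, for every budget. The exponent $1/3$, familiar from the critical window of random graphs, is sharp. If $\delta^3k\to\infty$, there are networks on which no submodular function is within a constant factor. For $\delta=k^{-1/3+\epsilon}$, the problem is again as hard to approximate as Densest-$k$-Subgraph, up to a factor of $5$.

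## 1 INTRODUCTION

A campaign that seeds a social network is rarely the only source of its message. Other users may spread the message on their own, and a group of seeds is then worth only what it adds to them. Becker, D'Angelo and Gilbert [BDG20] model this by the *Influence-based Group Shapley* (IGS) centrality. Their Max-Shapley-Group problem asks for at most $k$ nodes of largest IGS centrality.

Ordinary influence maximization has a constant-factor approximation on every Independent Cascade (IC) network [KKT15]. For Max-Shapley-Group, [BDG20] obtain only the ratio $(1-1/e)/k-\epsilon$, and they give a reduction from Densest-$k$-Subgraph. The networks in that reduction are extremely contagious: a typical node has polynomially many in-neighbors, each of which activates it with certainty. In contrast, in the widely used *weighted cascade* model, the probabilities entering a node sum to one.

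This suggests a question. *How contagious does a network have to be before Max-Shapley-Group becomes hard?* We measure contagiousness by the largest sum $1+\delta$ of the probabilities entering a node. For $\delta=0$, the process that traces influence backwards is at most critical. It can still reach large sets with polynomial probability, and these sets can carry almost all of the centrality of a group. So the answer is not evident even in this case.

**Our contribution.** For IC networks with $0\le\delta\le1$ and probabilities bounded away from $1$, we show that the relevant parameter is $\delta^3k$.

On sets of size at most $k$, IGS centrality is within a factor $O(1+\delta^3k)$ of the submodular function that the algorithm of [BDG20] maximizes (Theorem 4). That algorithm, unchanged, therefore has ratio $\Omega(1/(1+\delta^3k))$. It also has a constant ratio under weighted cascade on all simple undirected graphs (Theorem 10). These bounds do not depend on the size, the degrees or the topology of the network.

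Conversely, even with all probabilities at most $1/2$, every submodular approximation may lose a factor $\Omega((\delta^3k)^{1/5})$ (Theorem 12). Thus IGS centrality is always within a constant factor of a submodular function if and only if $\delta=O(k^{-1/3})$. For $\delta=k^{-1/3+\epsilon}$, we also recover the hardness of Densest-$k$-Subgraph (Theorem 11).

## 2 RELATED WORK

Chen and Teng [CT17] introduced the Shapley centrality of single nodes under influence diffusion. The group value comes from cooperative game theory [MKF07], and [BDG20] combined the two. We take three things from [BDG20]: the formula in Fact 1, the greedy algorithm with its objective $h$, and the idea of replacing each vertex of a Densest-$k$-Subgraph instance by a block of nodes. That paper also suggests looking for network properties that allow better ratios. We are not aware of earlier work relating the problem to criticality. Recent work on Shapley values in diffusion [SGR26] attributes credit to given seeds.

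Lemonnier, Scaman and Vayatis [LSV14, LSV16] bound the ordinary spread in arbitrary networks by the spectral radius of a symmetrized hazard matrix. They find a critical regime of width $n^{-1/3}$, as in Erdős–Rényi graphs [Bol84, Łuc90]. Our Lemmas 5 and 6 are counterparts of their estimates, and the proof of Lemma 6 starts from their correlation argument. Their results do not apply here, since their spectral parameter is unbounded on our networks. We also need bounds *relative to the probability of reaching a given group*, which can be exponentially small. Lemma 7 provides these and is our main new tool.

Weighting a cluster by the probability that it avoids a random set of nodes is the ghost-field technique of percolation theory [AB87]. The branching process estimates in Section 6 are of a standard kind (see, e.g., [ADJ13]), and we prove the versions that we need.

## 3 PRELIMINARIES

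### 3.1 IGS Centrality and Reverse Reachable Sets

An IC network consists of a set $V$ of $n$ nodes and, for distinct $y,x\in V$, a probability $p_{yx}$ that $y$ activates $x$. Let $\sigma(T)$ be the expected number of nodes activated by the seed set $T$. The IGS centrality of $S\subseteq V$ is
$$\phi(S):=\mathbb E[\sigma(T\cup S)-\sigma(T)],$$
where $|T|$ is uniform in $\{0,\dots,n-|S|\}$ and $T$ is a uniform subset of $V\setminus S$ of that size.

> **Max-Shapley-Group.** Given an IC network and an integer $k\ge1$, maximize $\phi(S)$ subject to $|S|\le k$.

*From now on, all arcs point against the direction of influence.* We put $q_{xy}:=p_{yx}$ and declare each arc $xy$ *open* independently with probability $q_{xy}$. Let $R(A)$ be the set of nodes reachable from $A$ along open arcs, including $A$. The set $R(v):=R(\{v\})$ is the *reverse reachable* (RR) set with root $v$. Define
$$\phi_v(S):=\mathbb E\left[\frac{\mathbf 1_{R(v)\cap S\ne\emptyset}}{|R(v)\setminus S|+1}\right],\qquad h_v(S):=\mathbb E\left[\frac{\mathbf 1_{R(v)\cap S\ne\emptyset}}{|R(v)|}\right],\qquad h:=\sum_{v\in V}h_v.$$

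**Fact 1** ([BDG20, Lemma 4]). *For every $S\subseteq V$, we have $\phi(S)=\sum_{v\in V}\phi_v(S)$.*

Each $\phi_v$ is monotone, and $h_v\le\phi_v\le1$. The function $h$ is a weighted coverage function, so it is monotone and submodular.

### 3.2 Near-Critical Networks

**Definition 2.** Let $\delta\in[0,1]$ and $\gamma\in(0,1/2]$. A *$(\delta,\gamma)$-network* is an IC network with $\sum_y q_{xy}\le1+\delta$ for all $x$, and $q_{xy}\le1-\gamma$ for all $x,y$.

This class is closed under deleting nodes. We will use the following inequalities repeatedly.

**Observation 3.** *If $a_1,\dots,a_m\in[0,1]$ have sum $a\le2$, then*
$$\tfrac25a\le1-\prod_i(1-a_i)\le a-\tfrac15\Big(a^2-\sum_ia_i^2\Big).$$

*Proof.* The lower bound follows from $1-e^{-a}\ge 2a/5$ on $[0,2]$. Applying it to initial segments gives
$$a-\Big(1-\prod_i(1-a_i)\Big)=\sum_ia_i\Big(1-\prod_{j<i}(1-a_j)\Big)\ge\tfrac25\sum_{j<i}a_ia_j,$$
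which is the upper bound. ∎

**Depth-first search.** Fix an order on $V$. A search from $x$ visits $x$ and then considers the other nodes $y$ in this order. If $y$ is unvisited, it inspects the arc $xy$. If the arc is open, $y$ becomes a *child* of $x$, and a search from $y$ is completed before the next node is considered. When the search from $y$ begins, no arc leaving $y$ or another unvisited node has been inspected. Given the past, it is therefore a fresh search in the network induced by these nodes.

## 4 COMPARING IGS CENTRALITY WITH A SUBMODULAR FUNCTION

This section proves our main result.

**Theorem 4.** *For every $\gamma\in(0,1/2]$ there is a constant $C_\gamma$ with the following property. In every $(\delta,\gamma)$-network, for every node $v$ and every set $S$ with $|S|\le k$,*
$$h_v(S)\le\phi_v(S)\le C_\gamma(1+\delta^3k)\,h_v(S).$$
*In particular, $h(S)\le\phi(S)\le C_\gamma(1+\delta^3k)\,h(S)$.*

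The bound on single probabilities cannot simply be dropped. A directed cycle with all probabilities $1$ has $\delta=0$, $\phi(V)=n$ and $h(V)=1$.

The two functions differ substantially only on RR sets that lie mostly inside $S$. To control these sets, we first bound how far an RR set grows from given starting points. We then bound the number of points at which it enters $S$.

Throughout the section, the network is a $(\delta,\gamma)$-network and $|S|\le k$. For $s\in(0,1)$, we write
$$z:=1-s,\qquad\lambda:=6/\gamma,\qquad M(s):=\lambda(\sqrt s+\delta).$$

**Growth from a given set.** The first lemma will be used for small RR sets and the second for large ones.

**Lemma 5.** *For every $A\subseteq V$, we have $\mathbb E[1-z^{|R(A)|}]\le|A|\,M(s)$.*

*Proof.* As $1-z^{|R(A)|}\le\sum_{x\in A}(1-z^{|R(x)|})$, we may take $A=\{x\}$. We may also assume $M:=M(s)<1$.

We use induction on the number of nodes. Consider the step at which the search from $x$ considers $y$. By induction, $z$ raised to the number of nodes found in this step has conditional expectation at least $1-q_{xy}M$. Hence
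$$\mathbb E\,z^{|R(x)|}\ge z\prod_y(1-q_{xy}M).$$
Let $a:=M\sum_yq_{xy}\le(1+\delta)M\le2$. By Observation 3,
$$\mathbb E[1-z^{|R(x)|}]\le s+a-\tfrac15\big(a^2-(1-\gamma)Ma\big).$$
The right side increases in $a$ on $[0,2]$, so it is at most $s+(1+\delta)M-\gamma M^2/5$. This is at most $M$, because $\gamma M^2/5\ge M(\sqrt s+\delta)\ge s+\delta M$. ∎

**Lemma 6.** *For every $A\subseteq V$,*
$$\mathbb E|R(A)\cap S|\le\mathbb E|R(A)\setminus S|+\sqrt{\lambda k|A|}+2\lambda\delta k.$$

*Proof.* Let $\pi_y:=\Pr[y\in R(A)]$, $a_y:=\sum_x\pi_xq_{xy}$ and $b_y:=\sum_x\pi_x^2q_{xy}^2$.

A node $y\notin A$ is reached exactly when, for some $x$, the node $x$ is reached without using $y$ and the arc $xy$ is open. These events are increasing and have probabilities at most $\pi_xq_{xy}$. By Harris' inequality [Har60], decreasing events in a product space are positively correlated. Applied to the complements, this gives
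$$\pi_y\le1-\prod_x(1-\pi_xq_{xy})\le a_y.$$
It follows that $\pi_y+\pi_y^2/5\le a_y+b_y/5$. For $a_y\le2$ this is Observation 3, and for $a_y>2$ it is trivial. For $y\in A$, the left side equals $6/5$.

We sum over $y$ and use
$$\sum_ya_y\le(1+\delta)\sum_x\pi_x,\qquad\sum_yb_y\le(1-\gamma)(1+\delta)\sum_x\pi_x^2\le(1-\gamma)\sum_x\pi_x^2+\delta\sum_x\pi_x.$$
The result is $\sum_y\pi_y^2\le\lambda\big(|A|+\delta\,\mathbb E|R(A)|\big)$.

Put $\mu:=\mathbb E|R(A)\cap S|$. If $\mu\le\mathbb E|R(A)\setminus S|$, we are done. Otherwise $\mathbb E|R(A)|\le2\mu$, and Cauchy–Schwarz gives $\mu^2\le\lambda k(|A|+2\delta\mu)$. Hence $\mu\le\sqrt{\lambda k|A|}+2\lambda\delta k$. ∎

**Entering the group.** Fix the root $v$ and write
$$R:=R(v),\qquad X:=|R\setminus S|,\qquad Y:=|R\cap S|,\qquad H:=\{Y\ge1\}.$$
If $v\notin S$, let $R_0$ be the set of nodes reachable from $v$ within $V\setminus S$. Let the *entry set* $A$ consist of the nodes of $S$ that receive an open arc from $R_0$. If $v\in S$, let $R_0:=\emptyset$ and $A:=\{v\}$.

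In both cases $H=\{A\ne\emptyset\}$ and $|R_0|\le X$. Given $R_0$ and $A$, the set $R\setminus R_0$ is distributed as $R(A)$ in the network with $R_0$ deleted.

**Lemma 7** (Entry Lemma). *For every $s\in(0,1)$,*
$$\mathbb E\big[|A|\,z^{|R_0|}\big]\le\frac{10\lambda^2(\sqrt s+\delta)^3}{s^2}\,\Pr[H].$$

*Proof.* The case $v\in S$ is trivial, so let $v\notin S$. Call a node outside $S$ *marked* if it has an open arc into $S$, and let $\beta(x):=\sum_{y\in S}q_{xy}$.

A *state* is a pair $\xi=(U,x)$ with $x\in U\subseteq V\setminus S$. Run the search from $x$ within $U$, and let $i(y)$ be the number of nodes visited before $y$. Define
$$D(\xi):=\mathbb E\sum_{y\text{ visited}}z^{i(y)}\beta(y),\qquad\ell(\xi):=\mathbb E\sum_{y\text{ visited}}z^{i(y)},\qquad u(\xi):=\Pr[\text{some visited node is marked}].$$
At the state $(V\setminus S,v)$, we have $u=\Pr[H]$ and $D\ge\mathbb E[|A|z^{|R_0|}]$. Put $L:=M(s)/s\ge1$ and $B:=1+\delta L$. Since $B\le\lambda(\sqrt s+\delta)^2/s$, it suffices to prove $D\le10BL\,u$ at every state.

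*Step 1: linear recursions.* For a child $y$ of $x$, let $\xi_y:=(U_y,y)$, where $U_y$ consists of the nodes of $U$ not visited before $y$. For a function $f$ on states, define
$$(Qf)(\xi):=\mathbb E\sum_{y\text{ child of }x}z^{i(y)}f(\xi_y).$$
The operator $Q$ is linear and order preserving, and it involves only states with smaller $U$. Writing $\beta$ for $\beta(x)$, we have
$$D=\beta+QD,\qquad\ell=1+Q\ell,\qquad\beta+Q1\le1+\delta.\tag{1}$$
If the search visits $j$ nodes, the sum defining $\ell$ equals $(1-z^j)/s$. So Lemma 5 gives $1\le\ell\le L$. Induction on $|U|$ using (1) gives $D\le1+\delta\ell\le B$.

*Step 2: a nonlinear recursion.* We claim that
$$u+\tfrac52u^2\ge\tfrac25\beta+Qu.\tag{2}$$
Splitting according to the first marked node that is visited gives
$$u(\xi)=\Pr[x\text{ is marked}]+\mathbb E\sum_{y\text{ child of }x}u(\xi_y)-\sum_{y\in U\setminus\{x\}}\Pr[F_y].$$
Here $F_y$ is the event that $y$ is a child of $x$, the search from $y$ visits a marked node, and a marked node was visited before $y$. The first term is at least $2\beta/5$ by Observation 3. The second is at least $Qu$.

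To bound the third term, let $u_y:=u(U\setminus\{x\},y)$ and condition on the past when $x$ considers $y$. Since $u$ is monotone in its first argument, $\Pr[F_y]\le u(\xi)\,q_{xy}u_y$.

Next, condition on all arcs that do not leave $x$. Apply the lower bound of Observation 3 to the arcs from $x$ to those nodes that reach a marked node within $U\setminus\{x\}$. Averaging gives $u(\xi)\ge\frac25\sum_yq_{xy}u_y$. Thus $\sum_y\Pr[F_y]\le\frac52u(\xi)^2$, which proves (2).

*Step 3: a subsolution.* Define
$$\psi:=\frac{D}{10BL}+\frac{D^2}{10B^2\ell}.$$
Fix $\xi$ and let $r:=D(\xi)/\ell(\xi)\le B$. At every state, $D^2/\ell\ge2rD-r^2\ell$. Applying $Q$ and using (1), we obtain at $\xi$
$$Q(D^2/\ell)\ge2r(D-\beta)-r^2(\ell-1)=D^2/\ell-2r\beta+r^2.$$
Consequently,
$$Q\psi\ge\psi-\beta\Big(\frac1{10BL}+\frac{2r}{10B^2}\Big)+\frac{r^2}{10B^2}\ge\psi-\tfrac3{10}\beta+\frac{r^2}{10B^2}.$$
From $\ell\le L$ and $D\le B$ we get $\psi(\xi)\le r/(5B)$, so the last term is at least $\frac52\psi^2$. Hence
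$$\psi+\tfrac52\psi^2\le\tfrac25\beta+Q\psi.\tag{3}$$
The map $a\mapsto a+\frac52a^2$ is increasing for $a\ge0$. So (2), (3) and induction on $|U|$ give $u\ge\psi\ge D/(10BL)$. ∎

**Combining the estimates.** The next lemma concerns RR sets with roughly $1/s$ nodes outside $S$. The quantity $\delta^3k$ arises in its second case.

**Lemma 8.** *There is $K=C'_\gamma(1+\delta^3k)\ge1$, with $C'_\gamma$ depending only on $\gamma$, such that for all $s\in(0,1)$,*
$$\mathbb E\big[z^X\min\{1,sY/K\}\big]\le\tfrac1{24}\,\mathbb E\big[\mathbf 1_H(1+sX)\big].\tag{4}$$

*Proof.* Let $\eta:=1/(7680\lambda^3)$ and take $C'_\gamma\ge\eta^{-2}$. In both cases below, we use $z^X\le z^{|R_0|}$ and condition on $R_0$ and $A$.

*Case 1: $\delta\le\eta\sqrt s$.* We have $\min\{1,sY/K\}\le2\big(1-(1-s/K)^Y\big)$ and $Y\le|R\setminus R_0|$. By Lemma 5 at $s/K$ and then Lemma 7, the left side of (4) is at most
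$$2M(s/K)\,\mathbb E\big[|A|z^{|R_0|}\big]\le4\lambda\eta\sqrt s\cdot\frac{80\lambda^2}{\sqrt s}\Pr[H]=\tfrac1{24}\Pr[H].$$

*Case 2: $\sqrt s<\delta/\eta$.* By Lemma 6, the left side of (4) is at most
$$\frac sK\,\mathbb E\Big[\mathbf 1_H\,z^{|R_0|}\big(X+\sqrt{\lambda k|A|}+2\lambda\delta k\big)\Big].$$
By Cauchy–Schwarz and Lemma 7,
$$\mathbb E\big[z^{|R_0|}\sqrt{|A|}\big]\le\sqrt{\Pr[H]\;\mathbb E\big[|A|z^{|R_0|}\big]}\le\frac{\Pr[H]}s\sqrt{80\lambda^2\delta^3/\eta^3}.$$
As $s<\delta^2/\eta^2$, we obtain the bound
$$\frac1K\,\mathbb E[\mathbf 1_H\,sX]+\frac{\Pr[H]}K\Big(\sqrt{80\lambda^3\eta^{-3}\,\delta^3k}+2\lambda\eta^{-2}\,\delta^3k\Big).$$
Since $\sqrt{\delta^3k}\le1+\delta^3k$, this proves (4) for a sufficiently large $C'_\gamma$. ∎

Integrating (4) directly would not suffice, because its right side does not decay with $X$. We repair this by first removing the nodes that a random set of earlier seeds would activate.

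*Proof of Theorem 4.* Let $T$ contain each node outside $S$ independently with probability $s$, and let $I:=\{x:R(x)\cap T\ne\emptyset\}$.

The event $I=I_0$ depends only on $T$ and on the arcs with head in $I_0$. On this event, no open arc enters $I_0$ from outside. So if $v\notin I_0$, then given $I=I_0$, the set $R$ is distributed as the RR set of $v$ in the network with $I_0$ deleted.

Apply Lemma 8 in that network to $S\setminus I_0$, and average over all $I_0\not\ni v$. Since $\Pr[v\notin I\mid R]=z^X$, we get
$$\mathbb E\big[z^{2X}\min\{1,sY/K\}\big]\le\tfrac1{24}\,\mathbb E\big[\mathbf 1_H\,z^X(1+sX)\big].$$

We now integrate over $s\in(0,1)$. On the right,
$$\int_0^1z^X(1+sX)\,ds=\frac1{X+1}+\frac X{(X+1)(X+2)}\le\frac2{X+1}.$$
On the left, if $Y\ge K(X+1)$, then $\min\{1,sY/K\}\ge1-z^{X+1}$, and
$$\int_0^1z^{2X}(1-z^{X+1})\,ds=\frac1{2X+1}-\frac1{3X+2}\ge\frac1{6(X+1)}.$$
Therefore
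$$\mathbb E\left[\frac{\mathbf 1_{Y\ge K(X+1)}}{X+1}\right]\le\frac12\,\mathbb E\left[\frac{\mathbf 1_H}{X+1}\right]=\frac{\phi_v(S)}2.$$
At least half of $\phi_v(S)$ thus comes from outcomes with $1\le Y<K(X+1)$. These outcomes have $|R|\le(K+1)(X+1)$. Hence $h_v(S)\ge\phi_v(S)/(2K+2)$, and we can take $C_\gamma:=4C'_\gamma$. ∎

## 5 FINDING CENTRAL GROUPS IN THE CRITICAL WINDOW

**Weighted cascade.** On a simple undirected graph, the weighted cascade model [KKT15] has $q_{xy}=1/\deg(x)$ for every neighbor $y$ of $x$. It satisfies Definition 2 with $\delta=0$ and $\gamma=1/2$, except at leaves. The leaves are easy to handle.

**Observation 9.** *Under weighted cascade on a simple undirected graph, $\phi(S)\le C\,h(S)$ for all $S$, where $C$ is an absolute constant.*

*Proof.* Fix a root $v$. A leaf other than $v$ can be reached only from its neighbor, so deleting its outgoing arc does not change $R(v)$. Delete all these arcs. If $v$ is not a leaf, Theorem 4 now applies to $\phi_v$.

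If $v$ is a leaf with neighbor $x$, then $R(v)=\{v\}\cup R'$. Here $R'$ is the RR set of $x$ in the $(0,1/2)$-network obtained by also deleting $v$. For $v\notin S$, Theorem 4 applied to $R'$, together with $|R(v)|\le2|R'|$, gives $\phi_v(S)\le2C_{1/2}\,h_v(S)$. For $v\in S$, we have $\phi_v(S)\le1$ and $h_v(S)\ge\frac12\Pr[R'=\{x\}]\ge\frac1{2e}$. ∎

**Approximation algorithm.** The algorithm of [BDG20] samples independent RR sets $R_1,\dots,R_m$ with uniform roots. It then greedily picks $k$ nodes for the objective
$$\hat h(S):=\frac nm\sum_{i=1}^m\frac{\mathbf 1_{R_i\cap S\ne\emptyset}}{|R_i|}.$$
It runs in polynomial time and does not need to know $\delta$ or $\gamma$.

**Theorem 10.** *With $m=\Theta(nk\log n)$ and probability at least $1-n^{-2}$, this algorithm approximates Max-Shapley-Group within a ratio of*

1. *$\dfrac{2}{5C_\gamma(1+\delta^3k)}$ on every $(\delta,\gamma)$-network;*
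2. *an absolute positive constant under weighted cascade on every simple undirected graph.*

*Proof.* Let $h^*:=\max_{|S|\le k}h(S)$. As $\sum_xh(\{x\})=n$, we have $h^*\ge1$. For $|S|\le k$, the terms of the sum in $\hat h(S)$ lie in $[0,1]$ and have mean $h(S)/n\le h^*/n$. The Chernoff bound gives
$$\Pr\big[|\hat h(S)-h(S)|>h^*/10\big]\le2e^{-m/(300n)}.$$
There are at most $(n+1)^k$ such sets. So for a suitable $m=\Theta(nk\log n)$, all errors are at most $h^*/10$ with the stated probability.

The greedy algorithm has ratio $1-1/e$ for monotone submodular functions under a cardinality constraint [NWF78]. Its output $S$ therefore satisfies
$$\phi(S)\ge h(S)\ge\tfrac9{10}(1-1/e)h^*-\tfrac1{10}h^*\ge\tfrac25h^*.$$
Theorem 4 and Observation 9 complete the proof. ∎

## 6 HARDNESS ABOVE THE CRITICAL WINDOW

We now show that the exponent $1/3$ is the right one. Both of the following theorems come from one construction.

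**Theorem 11.** *Fix $\epsilon\in(0,1/3)$. There is a polynomial-time reduction from Densest-$k$-Subgraph to instances of Max-Shapley-Group that consist of a budget $k$ and a $(k^{-1/3+\epsilon},1/2)$-network. It turns every $\alpha$-approximate solution of the latter into an $\alpha/5$-approximate solution of the former.*

**Theorem 12.** *There is $c>0$ such that, for all $\delta\in(0,1]$ and $k\ge1$, some $(\delta,1/2)$-network has the following property. If $f$ is submodular, $\rho\ge1$, and $f(S)\le\phi(S)\le\rho f(S)$ for all $|S|\le k$, then $\rho\ge c\,(\delta^3k)^{1/5}$.*

Manurangsi [Man26, Theorem 1] assumes *Almost-ETH*: for no $a>0$ can 3SAT on $N$ variables be decided in time $O(2^{N^{1-a}})$. (This replaces ETH and Gap-ETH, which [Man26] reports to have been refuted.) He shows that, for every fixed $\epsilon'\in(0,1)$, Densest-$k$-Subgraph then has no deterministic polynomial-time approximation with ratio $2^{-(\log n)^{1-\epsilon'}}$. Our reduction has polynomial size, so the same conclusion holds for the instances of Theorem 11.

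We write $\kappa$ for the budget of the problem that we reduce from.

> **Densest-$k$-Subgraph.** Given a graph $G$ with $N$ vertices and edge set $E$, and an integer $\kappa$, find a set $U$ of at most $\kappa$ vertices maximizing the number $|E[U]|$ of induced edges.

We may assume $E\ne\emptyset$ and $2\le\kappa\le N$.

**The reduction.** Each vertex becomes a slightly supercritical block. A single entry into such a block usually dies out early. We therefore reach the blocks through long critical branching processes, which we call *fuses*. A fuse that survives typically enters a block at so many points that it reaches a large part of it.

Let $1/\delta$ be an even integer. Let $g\ge g_0$ be an integer, where $g_0$ is a sufficiently large absolute constant. Set
$$d:=g^2/\delta,\qquad w:=d^7,\qquad t:=gd^2/\delta=g^5/\delta^3,\qquad W:=Ntgd^3,\qquad P:=gd^4w.$$
The network has three kinds of nodes. As before, arcs point against the direction of influence.

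1. Each vertex $a$ of $G$ has a *block* $B_a$ of $t$ nodes. All arcs within a block have probability $(1+\delta)/t$.
2. Each edge $\{a,b\}$ has $W$ disjoint *fuses*. A fuse has layers $0,\dots,d$, where layer $0$ has one node and the others have $w$ nodes each. All arcs from one layer to the next have probability $1/w$. All arcs from layer $d$ to $B_a\cup B_b$ have probability $1/(2t)$.
3. Each fuse has $P$ *listeners*. Each listener has one arc, of probability $1/2$, to layer $0$ of its fuse.

This is a $(\delta,1/2)$-network. All implicit constants below are absolute.

**RR sets of the listeners.** In a fuse, let $Z_i$ be the number of nodes of layer $i$ reachable from layer $0$, and let $J:=Z_0+\dots+Z_d$. We prove the following lemma at the end of the section.

**Lemma 13.** *We have*
$$\Pr[Z_d>0]=O(1/d),\qquad\mathbb E\Big[\frac{\mathbf 1_{Z_d>0}}{J+2}\Big]=\Omega(d^{-3}),\qquad\mathbb E\Big[\frac{\mathbf 1_{Z_d>0}\,e^{-\delta Z_d/6}}J\Big]=O(d^{-3}/g).$$

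For a listener $v$ of a fuse of the edge $\{a,b\}$, let $\nu:=\phi_v(B_a\cup B_b)$. This value is the same for all listeners.

**Lemma 14.** *We have $\nu=\Omega(d^{-3})$. If $S$ contains neither $v$ nor a node of its fuse, then $\phi_v(S)\le\nu$. If in addition $|S\cap B_a|\le t/2$, then $\phi_v(S)=O(\nu/g)$.*

*Proof.* Suppose that the arc leaving $v$ is open and $Z_d>0$. Then $R(v)$ has $J+1$ nodes outside the two blocks, and it meets the blocks with probability at least $1-1/e$. So Lemma 13 gives $\nu=\Omega(d^{-3})$. The second claim follows from the monotonicity of $\phi_v$, since $R(v)\cap S\subseteq B_a\cup B_b$.

For the third claim, condition on the arc leaving $v$ being open and on all arcs inside the fuse. Only outcomes with $Z_d>0$ contribute. Let $m:=|R(v)\cap B_a|$. We first show that
$$\Pr[m<\delta t/4]\le e^{-\delta Z_d/6}.\tag{5}$$

Explore $B_a$ from the reached nodes of layer $d$, processing one node at a time. While fewer than $\delta t/4$ nodes of $B_a$ have been found, we can inspect the arcs from the current node to exactly $t':=(1-\delta/4)t$ new nodes. Thus the probability in (5) is at most the extinction probability of a Galton–Watson process with $\mathrm{Bin}(Z_dt',1/(2t))$ ancestors and offspring law $\mathrm{Bin}(t',(1+\delta)/t)$.

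The offspring mean is at least $1+\delta/2$. So its generating function at $1-\delta/2$ is at most $e^{-(1+\delta/2)\delta/2}\le1-\delta/2$. Each ancestor therefore has an infinite line of descent with probability at least $\delta/2$. Extinction has probability at most $(1-\delta/(4t))^{Z_dt'}\le e^{-\delta Z_d/6}$, which proves (5).

Given $m\ge1$, the set $R(v)\cap B_a$ is a uniform $m$-subset of $B_a$, by symmetry. The number $m'$ of its nodes outside $S$ is hypergeometric, with mean at least $m/2$ and variance at most $m/4$. Chebyshev's inequality gives $\Pr[m'\le m/4]\le4/m$, and so $\mathbb E[1/(m'+1)\mid m]\le8/m$.

Splitting according to whether $m<\delta t/4$, we get
$$\phi_v(S)\le\mathbb E\Big[\frac{\mathbf 1_{Z_d>0}\,e^{-\delta Z_d/6}}J\Big]+\frac{32}{\delta t}\Pr[Z_d>0].$$
By Lemma 13 and $\delta t=gd^2$, this is $O(d^{-3}/g)=O(\nu/g)$. ∎

**From groups to subgraphs.** Let $\Lambda:=WP\nu$. For a set $S$ of nodes, let $U_S:=\{a:|S\cap B_a|>t/2\}$.

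**Lemma 15.** *There is an absolute constant $c_0$ such that*

1. *$\phi\big(\bigcup_{a\in U}B_a\big)\ge\Lambda\,|E[U]|$ for every set $U$ of vertices;*
2. *$\phi(S)\le\Lambda\,\big(|E[U_S]|+c_0|E|/g\big)$ whenever $|S|\le Nt$.*

*Proof.* For (1), each induced edge has $WP$ listeners, and each of them contributes $\nu$.

For (2), we use $\phi_v\le1$ and $WP/d^3=O(\Lambda)$. The number of roots that are not listeners is
$$Nt+|E|W(1+dw)\le3|E|Wdw=\frac{3|E|WP}{gd^3}=O(\Lambda|E|/g).$$
At most $Nt$ fuses have a node or a listener in $S$. Their listeners contribute at most $NtP=WP/(gd^3)=O(\Lambda/g)$ in total. By Lemma 14, every other listener contributes at most $\nu$ if its edge lies in $E[U_S]$, and $O(\nu/g)$ otherwise. ∎

*Proof of Theorem 11.* Choose
$$g:=\max\{g_0,\lceil c_0|E|\rceil\},\qquad1/\delta:=2(Ng^5)^{\lceil1/\epsilon\rceil},\qquad k:=\kappa t.$$
The network has polynomial size. Moreover, $\delta^3k=\kappa g^5\le\delta^{-\epsilon}\le k^\epsilon$, so $\delta\le k^{-1/3+\epsilon}$.

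Let $\mathrm{OPT}$ be the optimum for $(G,\kappa)$, and let $S$ be an $\alpha$-approximate group. Lemma 15 gives $|E[U_S]|\ge\alpha\,\mathrm{OPT}-1$. Also, $|U_S|\le2\kappa-1$.

Repeatedly delete a vertex of minimum degree from $G[U_S]$ until at most $\kappa$ vertices remain. This keeps at least a fraction $\frac{\kappa(\kappa-1)}{(2\kappa-1)(2\kappa-2)}\ge\frac14$ of the edges. Return the better of this set and a single edge. Its value is at least
$$\max\{1,(\alpha\,\mathrm{OPT}-1)/4\}\ge\alpha\,\mathrm{OPT}/5.\qquad∎$$

*Proof of Theorem 12.* Decreasing $\delta$ by a factor of at most $4$, we may assume that $1/\delta$ is an even integer. Let $g:=\lfloor(\delta^3k/2)^{1/5}\rfloor$. If $g<g_0$, the claim follows from $\rho\ge1$ when $c$ is small enough.

Otherwise, apply the construction to a single edge $\{a,b\}$. Then $|B_a\cup B_b|=2t\le k$. The assumptions force $f(\emptyset)=0$, so submodularity and Lemma 15 give
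$$\Lambda\le\phi(B_a\cup B_b)\le\rho\big(f(B_a)+f(B_b)\big)\le\rho\big(\phi(B_a)+\phi(B_b)\big)\le2\rho c_0\Lambda/g.$$
Hence $\rho\ge g/(2c_0)$. ∎

**Analyzing a fuse.** It remains to prove the three estimates.

*Proof of Lemma 13.* Consider the Galton–Watson process in which each individual has, for every label in $\{1,\dots,w\}$, a child with that label independently with probability $1/w$. It can be coupled with the fuse so that the two agree until a label repeats within a generation. This process has $\mathbb E[Z_i(Z_i-1)]\le i$. A repeat in the first $d$ generations therefore has probability at most $\sum_{i<d}i/(2w)\le d^{-5}$. The three quantities in the lemma are expectations of $[0,1]$-valued variables, so it suffices to treat the Galton–Watson process.

Let $\pi_i:=\Pr[Z_i>0]$, so that $\pi_{i+1}=1-(1-\pi_i/w)^w$. Inclusion–exclusion and Observation 3 give
$$\pi_i-\pi_i^2/2\le\pi_{i+1}\le\pi_i-\pi_i^2/10.$$
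Hence $1/\pi_{i+1}-1/\pi_i\in[1/10,1]$, and
$$\frac1{i+1}\le\pi_i\le\frac{10}{i+10}.$$
This proves the first estimate. The second follows from Cauchy–Schwarz:
$$\mathbb E\Big[\frac{\mathbf 1_{Z_d>0}}{J+2}\Big]\ge\frac{\pi_d^2}{\mathbb E[J+2]}=\frac{\pi_d^2}{d+3}.$$

For the third, let $d_0:=60/\delta$. Then $1-\pi_{d_0}\ge1-\delta/6\ge e^{-\delta/3}$, and so
$$\mathbb E\big[\mathbf 1_{Z_d>0}\,e^{-\delta Z_d/3}\big]\le\Pr[Z_d>0,\ Z_{d+d_0}=0]=\pi_d-\pi_{d+d_0}\le\frac{d_0\pi_d^2}2=O\Big(\frac1{g^2d}\Big).\tag{6}$$

Next, fix an integer $m\ge1$, and call generation $i$ *thin* if $i\ge d/2$ and $1\le Z_i\le4m$. Let $\tau_1$ be the first thin generation, and let $\tau_{j+1}$ be the first thin generation from $\tau_j+80m$ onwards. Then $\Pr[\tau_1<\infty]\le\pi_{d/2}\le20/d$, and
$$\Pr[\tau_{j+1}<\infty\mid\tau_j<\infty]\le4m\,\pi_{80m}\le\tfrac12.$$
If $Z_d>0$ and $J\le dm$, then at least $d/4$ generations are thin, so $\tau_j<\infty$ for $j=\lceil d/(320m)\rceil$. Thus
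$$\Pr[Z_d>0,\ J\le dm]\le\frac{40}d\,2^{-d/(320m)}.$$
As $Z_d>0$ implies $J>d$, summing over the ranges $dm/2<J\le dm$ yields
$$\mathbb E\big[\mathbf 1_{Z_d>0}\,J^{-2}\big]\le\frac{160}{d^5}\sum_{m=2,4,8,\dots}(d/m)^2\,2^{-d/(320m)}=O(d^{-5}).\tag{7}$$
The third estimate follows from (6), (7) and Cauchy–Schwarz. ∎

## 7 CONCLUSION AND FUTURE WORK

For IC networks whose probabilities are bounded away from $1$, we have located the point at which Max-Shapley-Group becomes hard. If the incoming probabilities sum to at most $1+O(k^{-1/3})$, the greedy algorithm has a constant ratio. At $1+k^{-1/3+\epsilon}$, the problem is as hard to approximate as Densest-$k$-Subgraph, up to a constant factor. The width of this window is set by the budget and not by the size of the network.

Several questions remain. Our constants are very large and we have not optimized them, so the true ratio under weighted cascade is unknown. Above the window, the worst-case distance from submodularity lies between the orders $(\delta^3k)^{1/5}$ and $\delta^3k$, and we do not know its exponent. Theorem 11 also leaves open the computational complexity when $\delta^3k$ grows more slowly than every power of $k$. Finally, our proofs use the independence of the arcs and do not cover the Linear Threshold model.
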